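# On synthesis of maximally tolerant controllers for discrete systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of a controller describes which sets of transitions can be added to its environment model without breaking a given property. We study the synthesis of a nonblocking controller whose family of tolerated perturbations is maximal under inclusion, for an explicitly given and fully observed finite system. For invariance properties and unrestricted perturbations, a classical memoryless controller is already maximal. For safety properties given by deterministic automata, we prove that the problem is EXPTIME-complete, although ordinary synthesis takes polynomial time. The lower bound concerns all solutions at once: in our instances, the first action of every maximally tolerant controller is the result of an exponential-time computation. It also holds for one fixed ω-regular property, and for one fixed safety property if the designer lists the feasible extra transitions. Unless PSPACE = EXPTIME, maximally tolerant controllers cannot always be implemented by polynomial-size circuits. With a list of feasible transitions, checking that a finite-memory controller is maximal is PSPACE-complete, and deciding whether a given number of perturbations can be tolerated is NEXPTIME-complete.

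## 1 Introduction

A synthesized controller is proved correct against a model, and is then deployed in an environment that may have transitions the model lacks. Two controllers that are equally correct on the model can react very differently to these transitions. Meira-Góes, Kang, Lafortune and Tripakis [1] made the difference explicit. They call a set of extra transitions a *perturbation*, and measure a controller by the perturbations under which it still enforces its property.

Once controllers can be compared, a designer will want a best one. For invariance properties, [1] identifies the most tolerant controller, which disables every action. Later work computes and compares the tolerance of given controllers for safety properties [2], possibly within a list of feasible transitions [3]. This leaves a basic question: *How hard is it to synthesize a controller that keeps the system running and whose tolerance cannot be improved?*

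One might expect the answer to be "no harder than ordinary synthesis". This is essentially the case for optimally resilient controllers [7] and for best-effort strategies [9]. Moreover, the problem sets no target. There are usually many incomparable maximal controllers, and an algorithm may return whichever is easiest to find.

We show that there are systems in which none is easy to find. Throughout, systems are finite, explicitly given and fully observed, controllers are nonblocking, and tolerance is ordered by inclusion. The contributions are as follows.

- We synthesize a maximally tolerant controller in exponential time for any property given by a deterministic parity automaton. For invariance properties with unrestricted perturbations, polynomial time suffices (Section 4).
- Our main result is that computing even the first action of any maximally tolerant controller is EXPTIME-hard. With unrestricted perturbations, this holds for regular safety properties and for one fixed ω-regular property. With a list of feasible transitions, it holds for one fixed safety property (Theorem 2).
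- In each of these three settings, we deduce that no polynomial-time algorithm exists. Polynomial-size implementations do not always exist either, unless PSPACE = EXPTIME (Corollary 1).
- With a list of feasible transitions, we show that checking maximality is PSPACE-complete, and that reaching a given number of tolerated perturbations is NEXPTIME-complete (Theorem 3).

All proofs are in the appendix.

## 2 Motivating example

A drone repeatedly crosses a site through one of three corridors $A$, $B$ and $C$. It must not be spotted twice. In the model nobody watches the corridors, so every controller is correct. The real site may have cameras in some set $d$ of corridors. A camera adds a transition by which the drone may be spotted there.

Controller 1 always uses $A$, and fails whenever $A\in d$. Controller 2 uses $A$ until it is spotted and then uses $B$. It fails only if $\{A,B\}\subseteq d$, so it is strictly more tolerant. Controller 3 does the same with $C$ in place of $B$. Neither 2 nor 3 can be improved, because every controller fails against some set of at most two cameras.

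Now let the environment first choose whether the day is windy or calm, with no other effect. Controller 4 acts as controller 2 on a windy day and as controller 3 on a calm day. It is maximal in each case separately. Yet it fails on both $\{A,B\}$ and $\{A,C\}$, so it is strictly worse than controller 2.

A maximally tolerant controller must therefore react to the perturbations it has seen. It must also coordinate decisions that never occur in the same run. The second requirement defeats backward induction, and it is the source of our lower bounds.

## 3 Preliminaries

**Labeled transition systems.** An LTS $T=\langle Q,Act,R,I\rangle$ has finite sets of states and actions, transitions $R\subseteq Q\times Act\times Q$, and a nonempty set $I\subseteq Q$ of initial states. Transitions in $R$ are called *nominal*. An action $a$ is *enabled* at $q$ if $(q,a,q')\in R$ for some $q'$. We assume that every state has an enabled action.

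**Control strategy.** A *controller* is a function $f:Q^+\to Act$ that always returns an action enabled at the last state. The paths of the closed loop $T|f$ are the infinite sequences $q_0q_1\dots$ with $q_0\in I$ and $(q_i,f(q_0\dots q_i),q_{i+1})\in R$ for all $i$.

**Property.** A property is a set $P\subseteq Q^\omega$, and $T|f\models P$ means that all paths of $T|f$ lie in $P$. We give ω-regular properties by deterministic parity automata, and regular safety properties by deterministic automata for their bad prefixes. An *invariance* property has the form $Q_{inv}^\omega$ with $Q_{inv}\subseteq Q$. A *fixed* property is a single language over a fixed finite set of labels, with the labeling of $Q$ supplied in the input.

## 4 Maximal tolerance against perturbations

### 4.1 Comparing controllers

Let $D\subseteq Q\times Act\times Q$ be a set of *feasible* transitions, as in [3]. Perturbations are *unrestricted* when $D=Q\times Act\times Q$, as in [1]. A perturbation $d\subseteq D$ yields the system $T_d=\langle Q,Act,R\cup d,I\rangle$. The controller is not told $d$, and "enabled" always refers to $T$.

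**Definition 1.** The *tolerance* of $f$ is
$$Tol(f)=\{d\subseteq D\mid T_d|f\models P\}.$$
Controller $f$ is *maximally tolerant* if no controller $g$ has $Tol(f)\subsetneq Tol(g)$.

The family $Tol(f)$ is closed under subsets. Its maximal members form the set $\Delta$ of [2,3], and inclusion of tolerances is the comparison of controllers defined in [2].

*Remark 1.* Controllers in [1] return sets of actions. Our one essential change is to forbid blocking. If a controller returns nonempty sets of enabled actions, selecting one action from each set can only increase its tolerance. Our results thus apply to such controllers too.

**Problem 1.** Given $T$, $D$ and $P$, synthesize a maximally tolerant controller.

A solution always exists, since there are finitely many perturbations. If some controller is correct for $T$, then every solution is correct for $T$.

### 4.2 Synthesis for general properties

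**Theorem 1.** *For properties given by deterministic parity automata, Problem 1 can be solved in exponential time. The decisions of the resulting controller depend only on the current state, the automaton state, and the set of non-nominal transitions seen so far.*

The algorithm goes through the perturbations one at a time, and keeps each one that can be tolerated together with those already kept. The controller stores only polynomially many bits, but its decision table is exponentially large.

### 4.3 Synthesis for invariance properties

For an invariance property, let $W$ be the largest subset of $Q_{inv}$ in which every state has an enabled action whose nominal successors all lie in $W$. The usual fixed-point iteration computes $W$ in polynomial time.

**Proposition 1.** *For an invariance property and unrestricted perturbations, every memoryless controller that chooses such an action at each state of $W$ is maximally tolerant.*

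Ordinary synthesis reduces safety to invariance by a product construction. It was observed in [2] that the product does not preserve tolerance, because one perturbed transition has many copies in it. The next section implies that, for Problem 1, no polynomial-time construction can take its place.

## 5 Maximal tolerance beyond invariance properties

### 5.1 Hardness of every solution

We consider three settings.

- **(A)** Perturbations are unrestricted, and a regular safety property is part of the input.
- **(B)** Perturbations are unrestricted, and the property is a fixed ω-regular property $P_1$.
- **(C)** The set $D$ is part of the input, and the property is a fixed regular safety property $P_0$.

The properties $P_0$ and $P_1$ are defined in the proofs of Lemmas 2 and 3. In all three settings, a controller for $T$, or for any single $T_d$, can be found in polynomial time if one exists.

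**Theorem 2.** *Fix one of the settings (A), (B), (C), and a language $L\in\mathrm{EXPTIME}$. From a word $\xi$ one can compute in polynomial time an instance with $Act=\{0,1\}$ and an initial state $q_0$ such that:*

1. *some controller is correct for the unperturbed system;*
2. *every maximally tolerant controller $f$ has $f(q_0)=1$ if $\xi\in L$, and $f(q_0)=0$ otherwise.*

Theorems 1 and 2 are what we mean by saying that Problem 1 is EXPTIME-complete.

One could still hope to spend a long time offline and obtain a compact controller. A natural compact form is a *sequential circuit*: a Boolean circuit with registers that reads one state per step and outputs an action.

**Corollary 1.** *In each of the settings (A), (B), (C):*

1. *No polynomial-time algorithm computes the action of a maximally tolerant controller at a given initial state.*
2. *If every instance has a maximally tolerant controller given by a sequential circuit of polynomial size, then* PSPACE = EXPTIME.

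The first statement needs no complexity assumption. We derive Theorem 2 from three lemmas.

### 5.2 Query games

**Definition 2.** A *query game* over $E=\{0,1\}^\ell$ consists of a list of rounds and a Boolean circuit. Each round belongs to Prover or to Refuter, and the first belongs to Prover. The owner of a round chooses one bit. The circuit maps the transcript to an *outcome*, which is `true`, `false`, or an element of $E$. A strategy of Prover *wins for* $S\subseteq E$ if all its outcomes are `true` or lie in $S$. If such a strategy exists, $S$ is *winning*.

**Lemma 1.** *Let $L\in\mathrm{EXPTIME}$. From $\xi$ one can compute in polynomial time a query game such that:*

1. *$E$ is winning, and every inclusion-minimal winning set has size at most $|E|/8$;*
2. *if $|S|\le|E|/8$, every strategy that wins for $S$ starts with $1$ when $\xi\in L$, and with $0$ otherwise.*

Intuitively, we encode the first $j$ steps of the computation on $\xi$ as a thin subset of $E$ whose shifts partition $E$. Requirement $j$ asks $S$ to contain a fraction $p_j$ of one of these shifts, where $p_1>p_2>\cdots$. The game is too short to compute the encodings, but it can still check the requirements. If $S$ has density at least $p_j$, requirement $j$ holds by averaging. Otherwise, requirement $j-1$ makes the previous encoding stand out in $S$. The game then decodes it from $S$, verifies it, and extends it by one step.

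### 5.3 From query games to perturbations

**Lemma 2.** *From a query game over $E$ one can compute in polynomial time an instance $(T,D,P_0)$ with $Act=\{0,1\}$ and $I=\{q_0\}$, and a nonempty set $C$ of classes, with the following properties. There is a family $\mathcal U$ of $3^{|D|/2}$ perturbations. It contains $\emptyset$ and distinct nonempty perturbations $d_{\kappa,e}$, for $(\kappa,e)\in C\times E$, each computable in polynomial time. Every controller $f$ has a set $Loss(f)\subseteq C\times E$ with*
$$Tol(f)=\mathcal U\setminus\{d_{\kappa,e}\mid(\kappa,e)\in Loss(f)\}.$$
*Moreover:*

1. *For every class $\kappa$ and winning set $S$, some controller $f$ has $Loss(f)\subseteq\{\kappa\}\times S$.*
2. *For every controller $f$ there is a class $\kappa$ such that either $Loss(f)\supseteq\{\kappa\}\times E$, or $Loss(f)=\{\kappa\}\times S$ and some strategy starting with $f(q_0)$ wins for $S$.*

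The controller plays the part of Prover. The difficulty is that a small system cannot remember the transcript, so it cannot enforce the rules of the game. Perturbations can punish a violation, but a maximal controller is free to give those perturbations up.

We arrange that any violation loses a whole class, while honest play can confine its losses to that same class. Cheating is then strictly worse than some honest behavior, provided that a proper subset of $E$ is winning.

The last lemma removes the set $D$ by making the unwanted transitions fatal for all controllers.

**Lemma 3.** *An instance from Lemma 2 can be transformed in polynomial time into an instance of setting (A), and into one of setting (B). Each new instance has a controller that is correct for its unperturbed system. Each of its maximally tolerant controllers $f'$ induces a maximally tolerant controller $f$ of the original instance with $f(q_0)=f'(q_0)$. A sequential circuit for $f'$ gives one for $f$ with polynomial overhead.*

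### 5.4 Checking and counting

Lemma 2 also settles two neighboring problems.

**Theorem 3.** *Let $T$, $D$ and a deterministic parity automaton for $P$ be given.*

1. *Deciding whether an explicitly given finite-memory controller is maximally tolerant is PSPACE-complete.*
2. *Deciding whether some controller has $|Tol(f)|\ge k$, with $k$ in binary, is NEXPTIME-complete.*

*Both lower bounds hold in setting (C).*

The second problem has a probabilistic reading. If each feasible transition is present independently with probability $1/2$, then $|Tol(f)|/2^{|D|}$ is the probability that $f$ is correct.

## 6 Related work

The closest work is [1], which introduced tolerance and solved synthesis problems for invariance properties with controllers that may block. Its journal version studies the trade-off between tolerance and permissiveness. The papers [2,3] treat safety properties for a given controller. We take the order on controllers from [2] and the set $D$ from [3]. To our knowledge, the complexity of Problem 1 was not previously known.

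Other notions of optimal robustness maximize a set of admissible plant languages [4,5], rank the unmodeled transitions [6], or count the disturbances along a run [7]. Admissible and best-effort strategies [8,9] are also defined by maximality under inclusion. There, a controller is compared against each environment strategy, which produces a single run. A perturbation produces a tree of runs, all of which must be correct. This is what couples the decisions in Section 2.

In multi-environment MDPs, one strategy must win in every member of an explicit list of models. Almost-sure winning is PSPACE-complete [10,11]. Our upper bounds use the same principle as those papers, namely that knowledge of the environment only grows. In Problem 1, however, the family to be tolerated is chosen by the solver.

Lemma 1 draws on several ideas from complexity theory. Graded thresholds appear in the oracle lower bound of Karp, Upfal and Wigderson for finding maximal independent sets [12]. Multilinear encodings of long computations come from Babai, Fortnow and Lund [13]. Decoding locally, with the value at one point selecting from a list, follows Sudan, Trevisan and Vadhan [14]. Letting a monotone test err on inputs that are dense enough to be accepted anyway is the idea behind Berkowitz's slice functions [15]. The proof below is self-contained.

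## 7 Conclusion

For regular safety properties, asking for a nonblocking controller whose tolerance cannot be improved raises the complexity of synthesis from polynomial time to EXPTIME-complete. The freedom to choose among incomparable solutions does not help. With unrestricted perturbations, invariance properties avoid this cost entirely.

**Limitations and future work.** The bounds are worst-case, and they match only up to a polynomial in the exponent. We have not classified fixed safety properties under unrestricted perturbations, or invariance properties under a restricted set $D$. Partial observation is also left open.

## Appendix

### Proof of Theorem 1

Let $\mathcal F\subseteq2^D$ be nonempty and closed under subsets. Call $\mathcal F$ *realizable* if $\mathcal F\subseteq Tol(f)$ for some $f$.

Consider the game with positions $(q,s,K)$, where $s$ is an automaton state and $K\in\mathcal F$. Play starts at any initial state, with $K=\emptyset$. The controller picks an enabled action $a$. The environment picks $t=(q,a,q')\in R\cup D$ such that $K'=K\cup(\{t\}\setminus R)$ lies in $\mathcal F$. The automaton reads $q'$, and $K'$ replaces $K$. The winning condition is that of the automaton.

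Along any play, $K$ stabilizes at a member of $\mathcal F$. So the plays consistent with $f$ are exactly the paths of the systems $T_d|f$ with $d\in\mathcal F$, and $f$ wins if and only if $\mathcal F\subseteq Tol(f)$. A parity game of size $V$ with $c$ priorities can be solved, with a positional winning strategy, in time $V^{O(c)}$ [16]. Realizability is therefore decidable in exponential time.

Start with $\mathcal F=\emptyset$. For each $d\subseteq D$ in turn, replace $\mathcal F$ by $\mathcal F\cup2^d$ if this family is realizable. If $\mathcal F$ stays empty, all controllers have empty tolerance and any memoryless one will do. Otherwise return a positional winning strategy $f$ for the final $\mathcal F$. If $Tol(g)\supseteq Tol(f)$ and $d\in Tol(g)$, then $g$ shows that $d$ was accepted in its turn. Hence $d\in Tol(f)$. ∎

### Proof of Proposition 1

If $Q_{inv}=Q$ or $I\not\subseteq W$, all controllers have the same tolerance. Otherwise let $f$ be as in the statement. Let $d^*$ contain every transition except the $(q,f(q),q')$ with $q\in W$ and $q'\notin W$. Then $d^*\in Tol(f)$.

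Suppose $Tol(g)\supseteq Tol(f)$. Every sequence in $W^+$ that starts in $I$ is a history of $T_{d^*}|g$. On such a history $g$ agrees with $f$, since any other action can leave $Q_{inv}$ under $d^*$.

Now let $d\in Tol(g)$. The system $T_d|g$ stays in $W$, because outside $W$ the environment can force a violation by nominal transitions. So $T_d|f$ has the same paths, and $d\in Tol(f)$. ∎

### Proof of Lemma 1

**The computation.** We use the standard tableau circuit of an exponential-time machine [17]. It gives a number $n\ge1$, polynomial in $|\xi|$, and bits $c_0,\dots,c_{N-1}$ with $N=2^n$, such that
$$c_0=1,\qquad c_k=\mathrm{NAND}(c_{k'},c_{k''})\quad(k\ge1).$$
The indices $k',k''<k$ are computable from $\xi$ and $k$ in polynomial time, and $c_{N-1}=1$ if and only if $\xi\in L$.

**The encoding.** Let $B=\mathbb F_2^{\,n+3}$ and $\beta=|B|=8N$. Let $s$ be the least number of the form $2\cdot3^i$ with $s\ge9(n+3)$. The polynomial $X^s+X^{s/2}+1$ is irreducible over $\mathbb F_2$ [18]. It defines a field $\mathbb F$ of size $\nu=2^s\ge\beta^9$ with polynomial-time arithmetic. Let $\pi:\mathbb F\to B$ keep the first $n+3$ coordinates. Put $E=\mathbb F^n\times\mathbb F\times B$, viewed as a set of bit strings.

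Identify each $k<N$ with a point of $\{0,1\}^n\subseteq\mathbb F^n$. Let $\mathrm{eq}_k$ be the multilinear polynomial that is $1$ at $k$ and $0$ at the other Boolean points. For $1\le j\le N$ and $\sigma\in B$, define
$$\hat c_j(y)=\sum_{k<j}c_k\,\mathrm{eq}_k(y),\qquad A_{j,\sigma}=\{(y,r,\pi(r\,\hat c_j(y))+\sigma)\mid y\in\mathbb F^n,\ r\in\mathbb F\}.$$
For each $j$, the sets $A_{j,\sigma}$ partition $E$ into $\beta$ equal parts.

For $1\le j\le N+1$ put $p_j=1-3j/\beta$, so that $p_j\ge1/4$. Let $G_j(S)$ state that $|S\cap A_{j,\sigma}|\ge p_j|A_{j,\sigma}|$ for some $\sigma$. Let $G=G_1\wedge\dots\wedge G_N$. Averaging over $\sigma$ gives
$$|S|\ge p_j|E|\ \Longrightarrow\ G_j(S).\tag{1}$$
A minimal set satisfying $G$ lies in the union of $N$ witnessing sets $A_{j,\sigma}$, so its size is at most $N|E|/\beta=|E|/8$. For part 1 it thus suffices to build a game whose winning sets are exactly those satisfying $G$.

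**What a query game can express.** Consider statements about $S$ with parameters of polynomial length. Call such a statement *playable* if it is equivalent to $S$ being winning in a game with polynomially many rounds, whose outcome is computable in polynomial time from $\xi$, the parameters and the transcript. Ignored moves can be inserted to fix the order of turns.

Polynomial-time conditions on the parameters are playable. So is "$e\in S$" for a polynomial-time computable $e$. Playable statements are closed under $\wedge$, $\vee$, and quantification over strings of polynomial length.

They are also closed under sums. Let $\Phi(i,v)$ be playable, where $i$ ranges over the strings of some polynomial length, and $v$ ranges over $\mathbb F$ or over $\{0,1\}\subseteq\mathbb Z$. Then the statement

> there are values $v_i$ with $\Phi(i,v_i)$ for all $i$ and $\sum_i v_i=v$

is playable. Prover splits $v$ into claimed sums for the two halves of the index range, and Refuter picks a half. They repeat until one index remains, and then play $\Phi$. Correctness follows by induction on the range.

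In particular, "a playable statement holds for at least $v$ indices" is playable. We apply these operations a constant number of times.

**Sampling along curves.** For $k\in\{0,1\}^n$ and $z\in\mathbb F^n$, a *frame for $(k,z)$* is a pair $(\gamma,u)$. Here $u\in\mathbb F\setminus\{0\}$, and $\gamma:\mathbb F\to\mathbb F^n$ is a polynomial curve of degree at most $3$ with $\gamma(0)=k$ and $\gamma(u)=z$. For each $u$ there are $\nu^{2n}$ such curves.

If $\phi:\mathbb F^n\to[0,1]$ has mean $\bar\phi$, then a uniform frame for $(k,z)$ satisfies
$$\Pr\Big[\,\big|\mathbb E_{t\in\mathbb F}\,\phi(\gamma(t))-\bar\phi\big|>1/\beta\Big]\le 2\beta^2/\nu.\tag{2}$$
Indeed, given $u$, the points $\gamma(t)$ with $t\notin\{0,u\}$ are uniform and pairwise independent. The deviation therefore has second moment at most $(\nu+2)/\nu^2\le2/\nu$, and Markov's inequality gives (2).

**The decoder.** Fix parameters $j\in\{1,\dots,N+1\}$, $z\in\mathbb F^n$, $a\in\mathbb F$ and $\sigma\in B$. A univariate polynomial $g$ of degree at most $3n$ is *heavy* on $\gamma$ if
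$$\Pr_{t,r\in\mathbb F}\big[(\gamma(t),r,\pi(r\,g(t))+\sigma)\in S\big]\ge p_j+2/\beta.$$
For a bit $b$, let $Dec(k,b)$ be the following playable statement: for at least $3/4$ of the frames $(\gamma,u)$ for $(k,z)$, some $g$ that is heavy on $\gamma$ has $g(0)=b$ and $g(u)=a$.

*Claim 1. Let $j\ge2$, and let $G_{j-1}(S)$ hold with witness $\sigma$. For every $z$, with $a=\hat c_{j-1}(z)$, we have $Dec(k,c_k)$ for all $k<j-1$.*

Apply (2) to $\phi(y)=\Pr_r[(y,r,\pi(r\,\hat c_{j-1}(y))+\sigma)\in S]$. Its mean is at least $p_{j-1}=p_j+3/\beta$. Since $2\beta^2/\nu\le1/4$, the polynomial $g=\hat c_{j-1}\circ\gamma$ is heavy for at least $3/4$ of the frames. It has $g(0)=c_k$ and $g(u)=a$, which proves the claim.

*Claim 2. If $|S|\le p_j|E|$, there is a $z$ such that, for all $a$, $\sigma$ and $k$, at most one of $Dec(k,0)$ and $Dec(k,1)$ holds.*

Fix $k$ and $\sigma$. For a curve $\gamma$, consider the following real functions on the uniform probability space $\mathbb F\times\mathbb F\times B$:
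$$\iota(t,r,h)=\mathbf 1[(\gamma(t),r,h)\in S],\qquad\chi_g(t,r,h)=\beta\cdot\mathbf 1[h=\pi(r\,g(t))+\sigma]-1.$$
Call $\gamma$ *sparse* if $\mathbb E\,\iota\le p_j+1/\beta$. By (2), applied to $\phi(y)=\Pr_{r,h}[(y,r,h)\in S]$, the curve of a random frame fails to be sparse with probability at most $2\beta^2/\nu$.

On a sparse curve, each heavy $g$ has $\langle\iota,\chi_g\rangle\ge1/\beta$. For $v\ne0$ and uniform $r$, the value $\pi(rv)$ is uniform in $B$. Hence
$$\langle\chi_g,\chi_{g'}\rangle=(\beta-1)\Pr_t[g(t)=g'(t)],$$
which is at most $3n\beta/\nu$ when $g\neq g'$. If there are $\Lambda$ heavy polynomials, then Cauchy–Schwarz and $\|\iota\|\le1$ give
$$\frac{\Lambda^2}{\beta^2}\le\Big\|\sum_{g\text{ heavy}}\chi_g\Big\|^2\le\beta\Lambda+\frac{3n\beta}{\nu}\Lambda^2\le\beta\Lambda+\frac{\Lambda^2}{2\beta^2}.$$
So $\Lambda\le2\beta^3$. Call a frame $(\gamma,u)$ a *collision* if two distinct polynomials that are heavy on $\gamma$ agree at $u$. A sparse curve gives a collision for at most $3n\Lambda^2/2\le6n\beta^6$ values of $u$.

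Choose $z$ uniformly, and then a uniform frame for $(k,z)$. The result is uniform over all pairs $(\gamma,u)$ with $\gamma(0)=k$ and $u\ne0$, so $u$ is independent of $\gamma$. The probability of a collision is thus at most
$$\frac{2\beta^2}{\nu}+\frac{6n\beta^6}{\nu-1}\le\frac{14n\beta^6}{\nu}.$$

If $Dec(k,0)$ and $Dec(k,1)$ both hold for some $a$, then at least half of the frames for $(k,z)$ are collisions. By Markov's inequality, this happens for at most a fraction $28n\beta^6/\nu$ of the points $z$. There are $N\beta=\beta^2/8$ pairs $(k,\sigma)$, and $3.5\,n\beta^8/\nu\le3.5\,n/\beta<1$. Some $z$ therefore works for all pairs, which proves the claim.

**The game.** Let $Val(0,b)$ mean $b=1$. For $1\le k<N$, let $Val(k,b)$ mean that $b=\mathrm{NAND}(b',b'')$ for some bits with $Dec(k',b')$ and $Dec(k'',b'')$. Define two playable statements.

- $Check_j$: for every $k<j-1$ there is a bit $b$ with $Dec(k,b)\wedge Val(k,b)$.
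- $Count_j$: there is a $\sigma'\in B$ such that, for at least $p_j\nu^{n+1}$ pairs $(y,r)$, there are bits $(b_k)_{k<j}$ with $Val(k,b_k)$ for all $k<j$ and
$$\Big(y,\ r,\ \pi\Big(r\sum_{k<j}b_k\,\mathrm{eq}_k(y)\Big)+\sigma'\Big)\in S.$$

In $Count_j$, Prover names the value of the inner sum and justifies it by the rule for sums. Now set
$$\Psi_j=\forall z\,\exists a,\sigma\ (Check_j\wedge Count_j),\qquad\Theta_\alpha=\forall z\,\exists a,\sigma\ (Check_{N+1}\wedge Dec(N-1,\alpha)),$$
where $\Theta_\alpha$ uses the decoder with $j=N+1$. In the game, Prover first announces a bit $\alpha$. The players then play $\Theta_\alpha\wedge\forall j\in\{1,\dots,N\}\,\Psi_j$. The outcome function is converted into a circuit in polynomial time.

Suppose $G(S)$ holds. For $j\ge2$ and any $z$, choose $a$ and $\sigma$ by Claim 1. Then $Dec(k,c_k)$ holds for $k<j-1$, so $Val(k,c_k)$ holds for $k<\min(j,N)$. For $j=1$, both facts hold with any $a$ and $\sigma$. This gives $Check_j$. For $j\le N$, together with $G_j(S)$, it also gives $Count_j$. So all $\Psi_j$ and $\Theta_{c_{N-1}}$ hold, and $S$ is winning.

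Conversely, suppose $\Psi_j$ holds. If $|S|\ge p_j|E|$, then $G_j(S)$ holds by (1). Otherwise take $z$ from Claim 2, and the $a,\sigma$ that $\Psi_j$ provides for it. By induction on $k$, $Check_j$ implies that for $k<j-1$, $Dec(k,b)$ holds exactly when $b=c_k$. Then for $k<j$, $Val(k,b)$ holds exactly when $b=c_k$, and $Count_j$ is the statement $G_j(S)$. Thus every winning set satisfies $G$, which proves part 1.

If $|S|\le|E|/8$, then Claim 2 applies with $j=N+1$. The same induction shows that $\Theta_\alpha$ forces $\alpha=c_{N-1}$. This proves part 2. ∎

### Proof of Lemma 2

Extend the query game by rounds in which Prover announces the values of all gates of the circuit. We may assume that the extended transcript $\tau_1\dots\tau_m$ ends with output bits $o_0\dots o_\ell$. Here $o_0=1$ says that the outcome is an element, namely $o_1\dots o_\ell$. Let $\varphi$ be the usual CNF, with one to three variables per clause, stating that all gate values are right and the outcome is not `false`.

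The controller will write each $\tau_i$ as the sum of two *shares*, $\tau_i=s_{i,0}\oplus s_{i,1}$. The set of classes is $C=\{1,\dots,m\}\times\{0,1\}^2$. We read the class $(i,h,b)$ as the assertion "$s_{i,h}=b$".

**Step 1: a game against a hidden valuation.** Take Boolean variables $X_\lambda$ and $Y_{\lambda,k,b}$, for $\lambda\in C$, $0\le k\le\ell$ and $b\in\{0,1\}$. For $\kappa\in C$ and $e\in E$, put $e_0=1$ and define a valuation $w_{\kappa,e}$ by
$$X_\lambda=\mathbf 1[\lambda=\kappa],\qquad Y_{\lambda,k,b}=\mathbf 1[\lambda\ne\kappa\text{ or }e_k=b].$$

We build a rooted acyclic graph with controller nodes, environment nodes, *tests*, and a sink `bad`. A test has one successor and requires one variable to have a stated value. A path *survives* a valuation if all its tests hold. A controller strategy *loses* a valuation if some path to `bad` consistent with the strategy survives it. The graph has three stages.

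1. The controller chooses $\tau_1$, and then a class $\kappa$.
2. For $i=1,\dots,m$, the following happens.
   - If $i>1$, the owner of round $i$ chooses $\tau_i$. The controller acts for Prover and the environment for Refuter.
   - The controller chooses shares of $\tau_i$ that do not contradict $\kappa$.
   - For $h=0,1$, the path tests $X_{(i,h,1-s_{i,h})}=0$.
   - If $\tau_i$ is the output bit $o_k$, the path tests $Y_{\kappa,k,\tau_i}=1$.
3. The environment either moves to a subgraph $End(\kappa)$ or picks a clause of $\varphi$. In the second case, the controller states values $s'_{i,h}$ for the shares of the clause's variables. These must satisfy the clause and must not contradict $\kappa$. The environment then picks one stated share and moves to $End((i,h,1-s'_{i,h}))$.

The controller always has a legal choice, because fixing one share does not fix a variable.

The subgraph $End(\lambda)$ first tests $X_\lambda=1$, and tests $X_\mu=0$ and $Y_{\mu,k,b}=1$ for all $\mu\ne\lambda$ and all $k,b$. Then, for each $k$, the environment picks a bit $b$, with $b=1$ if $k=0$, and the path tests $Y_{\lambda,k,b}=1$ and $Y_{\lambda,k,1-b}=0$. Finally the path reaches `bad`. So $End(\lambda)$ can be crossed exactly under the valuations $w_{\lambda,e}$ with $e\in E$.

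A node records only a class, a position in this description, and a constant number of bits. The graph therefore has polynomial size. We expand controller choices into binary trees. Let $Loss$ be the set of pairs $(\lambda,e)$ such that $w_{\lambda,e}$ is lost. No other valuation can be lost.

A path through stages 1 and 2 survives $w_{\lambda,e}$ exactly when two conditions hold: the assertion $\lambda$ is true of its shares, and $o_0\dots o_\ell=1e$ if $\lambda=\kappa$. The assertion $\kappa$ is always true. This has two consequences.

- Moving to $End(\kappa)$ loses exactly the pair $(\kappa,o_1\dots o_\ell)$ if $o_0=1$, and nothing otherwise.
- After a clause is picked, the target class $\lambda=(i,h,1-s'_{i,h})$ differs from $\kappa$. If the share was stated truthfully, then $\lambda$ is false and nothing is lost. If it was misstated, all of $\{\lambda\}\times E$ is lost.

So a strategy that misstates a share on some path loses a whole class. A strategy that never does so produces only transcripts that satisfy every clause. It then defines a strategy of Prover that avoids `false`. Its loss is $\{\kappa\}\times S$, where $S$ is the set of its element outcomes. This gives part 2.

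For part 1, the controller chooses the given $\kappa$ and follows a strategy that wins for $S$. It evaluates the gates correctly and states all shares truthfully.

**Step 2: from valuations to sets of faults.** Number the tests by $t\in\mathbb Z_J$. A *fault* is a triple $(v,t,b)$, where $v$ is any variable, $t\in\mathbb Z_J$ and $b$ is a bit. A *probe* of a fault is a node that can be crossed only if that fault is present. We use three types of probes.

1. If test $t$ requires $v=b$, it is replaced by a probe of $(v,t,b)$.
2. A chain is inserted before `bad`. For each pair $(v,t)$ in turn, the environment picks $b$ and the path probes $(v,t,b)$.
3. Just after the controller's first decision, the environment may leave the game. It then picks $(v,t)$, probes $(v,t,1)$ and $(v,t+1,0)$, and goes directly to `bad`.

Each fault has at most one probe of each type. The pairs probed in type 3 partition the faults. Let $\mathcal U$ be the family of fault sets that contain no such pair. There are three choices for each pair, which gives the stated size of $\mathcal U$. Every strategy fails on every set outside $\mathcal U$.

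A strategy can fail on $d\in\mathcal U$ only if $d$ allows the type 2 chain to be crossed. In that case, $(v,t,1)\in d$ implies $(v,t+1,0)\notin d$, and hence $(v,t+1,1)\in d$. Going around $\mathbb Z_J$ shows that $d$ equals $d_w=\{(v,t,w(v))\mid v,t\}$ for a unique valuation $w$.

Under $d_w$, the type 1 probes act exactly as the tests do under $w$. So the strategy fails on $d_w$ if and only if it loses $w$. Set $d_{\kappa,e}=d_{w_{\kappa,e}}$.

**Step 3: the LTS.** Every node other than a probe becomes a state, and $q_0$ is the root. At a controller node, action $b$ leads to successor number $b$. All other states enable only action $0$. We add a state `ok`, and give `ok` and `bad` self-loops.

For each fault $x$ we add states $x^-$ and $x^+$. A probe $p$ of $x$, of type $i$, becomes an entry state $in_p$ labeled $in_i$ and an exit state $out_p$ labeled $out_i$. These inherit the incoming and outgoing edges of $p$, respectively. We add the nominal transitions
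$$in_p\to x^-,\qquad x^-\to\texttt{ok},\qquad x^+\to out_p.$$
The set $D$ consists of the transitions $(x^-,0,x^+)$, which we identify with the faults.

The fixed safety property is the LTL formula
$$P_0=\neg\Big(\Big(\bigwedge_{i=1}^3(in_i\to\mathsf{XXX}\,out_i)\Big)\ \mathsf U\ \texttt{bad}\Big).$$
A fault has at most one probe of each type, so a violating path leaves each probe through that probe's own exit. The violating paths of $T_d$ therefore correspond to the paths to `bad` in Step 2 that probe only faults in $d$. Under this correspondence each controller gives a strategy, and each strategy comes from a controller. The formula for $Tol(f)$ follows. ∎

### Proof of Lemma 3

**The system.** Both settings use the same LTS $T'$. For every $z=(q,a,q')\in R\cup D$, add an *edge state* $z$ labeled by $a$, and write $src(z)=q$ and $tgt(z)=q'$. Let $Z$ be the set of edge states. Replace the transitions of $T$ by the transitions $(z,0,q')$ for $z\in Z$ and $(q,a,z)$ for $z\in R$. Let $D'$ consist of the transitions $(q,a,z)$ with $z\in D$. We identify $D'$ with $D$.

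Call a triple $t=(u,a,v)$ *spurious* if it satisfies three conditions:

- one of $u,v$ lies in $Q$ and the other in $Z$;
- $a$ is enabled at $u$;
- $t$ is neither one of the transitions above nor in $D'$.

For each spurious $t$, add a new initial state $[t]$. Add the transition $([t],0,u)$, and the transitions $(v,a',[t])$ for all actions $a'$ enabled at $v$.

Fix a linear order on $Q$. The label of $[t]$, called its *color*, records whether $u$ lies in $Q$ or in $Z$, the action $a$, and one comparison bit. This bit says whether $u<src(v)$ if $u\in Q$, and whether $tgt(u)<v$ if $u\in Z$. There are at most eight colors.

**The properties.** A path from $q_0$ is a violation if it has a prefix that alternates between $Q$ and $Z$ and whose $Q$-states form a bad prefix of $P_0$. For a path from $[t]$, where $t=(u,a,v)$ has color $\chi$, the two settings differ.

- **(A)** The path is a violation if it begins with $[t]\,u\,v'$ and $(u,a,v')$ is spurious. The resulting safety property has a deterministic automaton of polynomial size.
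- **(B)** A *block* consists of three states: a state of color $\chi$, a state in the set ($Q$ or $Z$) recorded by $\chi$, and a state in the other set. The path is a violation if it is an infinite sequence of blocks. It is also a violation if it begins with a sequence of blocks that ends in an edge state labeled $1-a$. This depends only on labels, and defines the fixed ω-regular property $P_1$.

In (A), call the histories $[t]\,u$ *critical*. In (B), call a history critical if it consists of zero or more blocks followed by the first two states of a block. A controller is *obedient* if it plays $a$ at every critical history where $a$ is enabled.

A disobedient decision can occur only at a state of $Q$. It can always be followed by a nominal step to an edge state labeled $1-a$, which completes a violation. We need three facts.

*(a) No controller tolerates a perturbation that contains a spurious triple $t=(u,a,v)$.* The environment tries to follow $([t]\,u\,v)^\omega$. Either the controller disobeys, or the environment obtains a violation along this path.

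*(b) Changing the disobedient decisions of a controller into obedient ones does not reduce its tolerance.* Under a tolerated perturbation no disobedient decision is reached, so the paths do not change.

*(c) Under $d\subseteq D'$, an obedient controller has no violating path from any $[t]$.* In (A) this holds because $T'_d$ has no spurious transition.

In (B), consider consecutive blocks $[t_i]\,u_i\,v_i$ at the start of a path. Each $(u_i,a,v_i)$ is nominal or lies in $D'$, so no block ends in an edge state labeled $1-a$. Also, $t_{i+1}=(u_{i+1},a,v_i)$, and this triple is spurious.

If $u_i\in Q$, then $v_i$ has source $u_i$ and label $a$, so $u_{i+1}\ne u_i$. The comparison bit is the same in all blocks, so the sequence $(u_i)$ is strictly monotone. If $u_i\in Z$, then $v_{i+1}=tgt(u_{i+1})\ne v_i$, and $(v_i)$ is strictly monotone. In both cases there are finitely many blocks, which proves (c).

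**Transfer of maximality.** A controller $f'$ of $T'$ induces a controller $f$ of $T$, which inserts the edge states into its history and consults $f'$. This has polynomial overhead for sequential circuits, and $f(q_0)=f'(q_0)$. Conversely, any controller of $T$ can be used on histories from $q_0$ by deleting the edge states.

If $d$ contains no spurious triple, then $T'_d|f'$ has a violating path from $q_0$ if and only if $d\cap D'\notin Tol(f)$. With (c), this shows that every obedient controller is correct for the unperturbed system.

Suppose $Tol(f)\subsetneq Tol(g)$. Let $g'$ act as $g$ on histories from $q_0$, and as the obedient version of $f'$ on all other histories. By (a) and (b), $Tol(f')\subseteq Tol(g')$. By (c), any $d\in Tol(g)\setminus Tol(f)$ lies in $Tol(g')\setminus Tol(f')$. Hence if $f'$ is maximally tolerant, so is $f$. ∎

### Proof of Theorem 2

Apply Lemma 2 to the game of Lemma 1. Every controller tolerates $\emptyset$. Let $f$ be maximally tolerant, so that no controller has a loss strictly contained in $Loss(f)$.

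By Lemma 1(1), some proper subset of $E$ is winning. By Lemma 2(1), $Loss(f)$ therefore contains no set $\{\kappa\}\times E$. By Lemma 2(2), $Loss(f)=\{\kappa\}\times S$, and some strategy starting with $f(q_0)$ wins for $S$.

The set $S$ is a minimal winning set, again by Lemma 2(1). So $|S|\le|E|/8$, and Lemma 1(2) shows that $f(q_0)=1$ exactly when $\xi\in L$. This proves the theorem in setting (C). Lemma 3 gives settings (A) and (B). ∎

### Proof of Corollary 1

Part 1 follows from Theorem 2, since P ≠ EXPTIME by the time hierarchy theorem.

For part 2, let $L\in\mathrm{EXPTIME}$, and build the instance of setting (C) for $\xi$. By the hypothesis and Lemma 3, it has a maximally tolerant controller given by a sequential circuit of polynomial size. The previous proof shows that this controller has $|Loss|\le|E|/8$.

Enumerate all circuits up to that size, replacing any disabled output by the enabled action. For each circuit, $|Loss|$ can be computed in polynomial space, by trying every $d_{\kappa,e}$ and every path of the acyclic graph. Stop at the first circuit with $|Loss|\le|E|/8$. By Lemma 2(2) and Lemma 1(2), its first action tells whether $\xi\in L$. So $L\in\mathrm{PSPACE}$. ∎

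### Proof of Theorem 3

**Part 1.** Membership in $Tol(f)$ is decidable in polynomial time by model checking. The controller $f$ fails to be maximal exactly when $Tol(f)\cup2^d$ is realizable for some $d\notin Tol(f)$.

In the game from the proof of Theorem 1, the positions with a given $K$ form a parity game of polynomial size, whose exits lead to larger sets $K$. We evaluate the exits recursively and then solve this small game. The recursion has depth at most $|D|$, so polynomial space suffices.

For hardness, view a quantified Boolean formula as a query game with $\ell=0$, a dummy first round, and outcomes `true` and `false`. Then $|E|=1$. In Step 1 of the proof of Lemma 2, add a new root. There the controller either enters the game or moves directly to $End(\kappa)$, for one fixed $\kappa$. Apply Steps 2 and 3 as before.

A memoryless controller that takes the direct move loses exactly one pair. It is maximal if and only if no controller has empty loss. By the analysis in Step 1, this holds if and only if the formula is false.

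**Part 2.** For membership, guess a subset-closed family of at least $k$ perturbations and test its realizability.

For hardness, take a succinctly given 3-CNF formula on $2^m$ variables. Satisfiability of such formulas is NEXPTIME-complete [17]. Let $E$ be the set of literals. After a dummy first round, Refuter names a variable or a clause, and Prover picks one of its literals as the outcome.

The set $E$ is winning, and a winning set of size at most $|E|/2$ exists if and only if the formula is satisfiable. By Lemma 2, the least value of $|Loss(f)|$ equals the least size of a winning set. So the formula is satisfiable if and only if some controller has $|Tol(f)|\ge3^{|D|/2}-|E|/2$. ∎
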